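# Nearly Matching Complexity Bounds for Stationarity with Few Subgradients in Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a 1-Lipschitz function on $\mathbb R^n$ with $f(0)-\inf f\le\Delta$. We study the cost of finding a point $x$ such that some convex combination of $m$ Clarke subgradients, taken within distance $\varepsilon$ of $x$, has norm at most $\nu$. For $m=n+1$ this is Goldstein's condition, which randomized methods attain with polynomially many oracle calls. For $m=1$, exponentially many calls are known to be necessary. We give nearly matching bounds for the values in between. For $m\le n$ and $\nu\le1$, a randomized compass search finds such a point with high probability using $(64/\nu)^{2n/m}$ values of $f$, up to a polynomial factor. It does not compute the subgradients. Conversely, if $\varepsilon<\Delta/2$ and $\nu\le c/\sqrt m$ for an absolute constant $c>0$, every randomized method with a local oracle needs a number of calls exponential in $n/m$. The restriction on $\nu$ is necessary, up to the value of $c$.

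**Keywords** Nonsmooth optimization · Derivative-free optimization · Bundle size · Oracle complexity · Isoperimetric inequality

**Mathematics Subject Classification** 90C56 · 90C26 · 90C60 · 49J52

## 1 Introduction

We consider the problem of finding an approximately stationary point of a 1-Lipschitz function $f:\mathbb R^n\to\mathbb R$ with $f(0)-\inf f\le\Delta$. The discrete gradient method [1] and its bundle generalization by Kiwiel [8] stop when a convex combination of approximate subgradients, collected near the current point, is short. By Carathéodory's theorem, $n+1$ vectors suffice for such a combination, and subgradient selection uses this number to bound storage [8, Rem. 2.1(e)]. A short combination of fewer subgradients is a stronger optimality condition. We ask how much more it costs to reach.

Call $x$ *$(m,\varepsilon,\nu)$-stationary* if some convex combination of $m$ Clarke subgradients at points within distance $\varepsilon$ of $x$ has norm at most $\nu$. The two ends of this scale are well studied. For $m=n+1$ we get Goldstein's condition [7]. Randomized methods attain it with a polynomial number of oracle calls that does not depend on $n$ [3, 16], whereas deterministic methods need exponentially many [4, 9]. For $m=1$, Kornowski and Shamir [10] proved that even randomized methods need exponentially many calls for small constant $\varepsilon$ and $\nu$. For intermediate $m$, we know only of the consequence of Maurey's sampling argument [15] that $m\ge4/\nu^2$ is as easy as Goldstein's condition.

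We obtain three results.

First, for $m\le n$ and $\nu\le1$, a randomized derivative-free method finds an $(m,\varepsilon,\nu)$-stationary point with high probability using
$$(64/\nu)^{2n/m}\,\mathrm{poly}(n,1/\nu,\Delta/\varepsilon)$$
values of $f$ and $O(n)$ stored numbers (Thm. 3.1). In particular, any fixed fraction of Carathéodory's number can be reached at polynomial cost. The guarantee is that the $m$ subgradients exist. In general no bounded number of calls suffices to exhibit them (Rem. 4.1(b)).

Second, if $\varepsilon<\Delta/2$ and $\nu\le1/(2500\sqrt m)$, every randomized method with a local oracle needs at least $\frac16e^{n/(75m)}-3$ calls to succeed with probability $1/2$ (Thm. 4.1). In this range the two exponents agree up to a factor $O(\ln(1/\nu))$, which we have not been able to remove.

Third, it follows that for fixed $\varepsilon<\Delta/2$ and small fixed $\nu$, the cost changes from exponential in $n$ to bounded in $n$ when $m$ is of order $1/\nu^2$ (Cor. 5.1).

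Our method is a Metropolis walk [14]. We bound its escape time through an isoperimetric inequality, following [12, 13] and the hitting time analysis of Langevin dynamics in [17]. The new step is the inequality itself. We prove it by moving $m$ points along one common vector, at individual speeds chosen by the Poincaré–Miranda theorem. The ratio $n/m$ was suggested by Dobbins' theorem [5] that every point of an $md$-dimensional polytope is the barycenter of $m$ points in its $d$-faces, but we do not use that theorem. Our lower bound takes from [10] the plan of hiding a descent channel at a location that cannot be hit exactly. The construction has to be different when $m\ge2$ (Rem. 4.1(a)).

Section 2 states the method, and Section 3 bounds its cost. The lower bound is proved in Section 4. Section 5 combines the two.

## 2 A compass search with uphill steps

Let $B(x,\varepsilon)$ be the closed Euclidean ball with center $x$ and radius $\varepsilon$, let $e^1,\dots,e^n$ be the coordinate vectors, and let $\mathbf 1:=\sum_ie^i$. The Clarke subdifferential [2] of $f$ is denoted by $\partial f$. Its values are compact and convex, and its graph is closed. Put
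$$\partial^m_\varepsilon f(x):=\Big\{\sum_{j=1}^m\lambda_jg^j:\ g^j\in\partial f(B(x,\varepsilon)),\ \lambda_j\ge0,\ \sum_{j=1}^m\lambda_j=1\Big\}.$$
Thus $x$ is $(m,\varepsilon,\nu)$-stationary if and only if $\partial_\varepsilon^mf(x)$ meets $B(0,\nu)$. These sets increase with $m$, and $\partial_\varepsilon^{n+1}f(x)=\operatorname{co}\partial f(B(x,\varepsilon))$.

**Assumption 2.1** (1) *The function $f:\mathbb R^n\to\mathbb R$ is 1-Lipschitz, and $f(0)-\inf f\le\Delta$ for a given $\Delta>0$.*

(2) *We have $1\le m\le n$, $\varepsilon>0$ and $0<\nu\le1$.*

An $L$-Lipschitz function is handled by dividing $f$, $\Delta$ and $\nu$ by $L$.

Fix a failure probability $\alpha\in(0,1)$. The method uses a descent threshold $\gamma$, a temperature $\theta$ and a mesh size $\rho$, given by
$$\gamma:=\frac{\nu\varepsilon}{22},\quad J:=\Big\lfloor\frac\Delta\gamma\Big\rfloor+1,\quad A:=2n\ln\frac{9n}\nu+2\ln\frac{2J}\alpha,\quad\theta:=\frac\gamma A,\quad\rho:=\frac\theta{\sqrt n}.\tag{1}$$
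It allows $T$ consecutive null steps, where
$$K:=\Big\lceil\frac{50nA}\nu\Big\rceil,\qquad\Lambda:=8nK^2\Big(\frac{64}\nu\Big)^{n/m},\qquad T:=\lceil32n^2\Lambda^2A\rceil.\tag{2}$$

**Algorithm 2.1** (compass search with uphill steps)

**Step 0** (*Initialization*). Set the center $x:=0$, the current point $y:=0$ and the counter $k:=0$.

**Step 1** (*Polling*). With probability $1/2$ set $z:=y$. Otherwise draw $z$ uniformly from the $2n$ points $y\pm\rho e^i$.

**Step 2** (*Acceptance*). Let $F(\cdot):=f(\cdot)-f(x)+\frac\nu2|\cdot-x|$. Replace $y$ by $z$ with probability $\min\{1,\exp([F(y)-F(z)]/\theta)\}$.

**Step 3** (*Descent test*). If $f(y)\le f(x)-\gamma$, set $x:=y$ and $k:=0$ (a *serious step*). Otherwise add 1 to $k$ (a *null step*).

**Step 4** (*Stopping criterion*). If $k=T$, return $x$. Otherwise go to Step 1.

**Remark 2.1** (a) An iteration needs at most one new value of $f$, and only three points are stored.

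(b) The number $m$ enters only through $T$. The same walk serves for all $m$, and waiting longer at a center gives a guarantee with fewer subgradients.

(c) The constants in (1) and (2) are chosen to keep the proofs short. They are not meant for computation.

## 3 Complexity analysis

We now state the upper bound.

**Theorem 3.1** *Under Assumption 2.1, Algorithm 2.1 stops after at most*
$$1+JT=O\big(Jn^8A^5\nu^{-4}\big)\,(64/\nu)^{2n/m}$$
*evaluations of $f$, with an absolute implied constant. With probability at least $1-\alpha$, the point it returns is $(m,\varepsilon,\nu)$-stationary.*

The proof uses three lemmas. In all of them we fix a center $x$ that is *not* $(m,\varepsilon,\nu)$-stationary, and translate so that $x=0$ and $f(0)=0$. Then $F=f+\frac\nu2|\cdot|$ is $\frac32$-Lipschitz, and the walk moves on the lattice $\rho\mathbb Z^n$.

Give a lattice point $y$ the weight $w(y):=e^{-F(y)/\theta}$, and write $w(U):=\sum_{y\in U}w(y)$. An *edge* is a pair $\{y,y'\}$ of lattice points at distance $\rho$. Its *conductance* is $c(y,y'):=\min\{w(y),w(y')\}$. Let $c(U)$ be the total conductance of the edges with exactly one end in $U$.

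The points that fail the descent test form the set
$$V:=\{y\in\rho\mathbb Z^n:f(y)>-\gamma\}.$$
Split it into $V^-:=\{y\in V:F(y)\le5\gamma\}$ and $V^+:=V\setminus V^-$. On $V$ we have $F(y)\ge-\gamma+\frac\nu2|y|$. Hence
$$|y|\le12\gamma/\nu\quad\text{and}\quad f(y)\le5\gamma\qquad\text{for }y\in V^-.\tag{3}$$

We also need bounds on the total weights. Since $|y|\ge\sum_i|y_i|/\sqrt n$ and $\theta=\rho\sqrt n$,
$$\sum_{y\in\rho\mathbb Z^n}e^{-\nu|y|/(4\theta)}\le\Big(\sum_{k\in\mathbb Z}e^{-\nu|k|/(4n)}\Big)^n\le\Big(1+\frac{8n}\nu\Big)^n\le Z:=\Big(\frac{9n}\nu\Big)^n.$$
On $V^+$, averaging the two lower bounds for $F$ gives $F(y)\ge2\gamma+\frac\nu4|y|$. As $\gamma/\theta=A$, we obtain
$$w(V)\le e^AZ,\qquad w(V^+)\le\eta:=e^{-2A}Z.\tag{4}$$

Next we fix a small set of translation vectors. Tile $\mathbb R^n$ by a regular grid of closed cubes of side $\nu/(4\sqrt n)$, and hence of diameter $\nu/4$. Let $\Sigma$ be the union of the $m$-dimensional faces of those cubes that meet $B(0,1)$. These cubes lie in $B(0,5/4)$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so there are at most $(5\sqrt{2\pi e}/\nu)^n$ such cubes. Each has $3^n$ faces in all. Therefore
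$$\Sigma\subset B(0,5/4)\text{ is a union of at most }(64/\nu)^n\text{ cubes of dimension }m.\tag{5}$$
Put $\ell:=10\gamma/\nu$.

**Lemma 3.1** *For any $v^1,\dots,v^m\in V^-$ there is a continuous map $s:[0,\ell]^m\to\Sigma$ such that, for all $\tau\in[0,\ell]^m$ and all $j$,*
$$f(v^j+\tau_js(\tau))\le f(v^j)-\tfrac34\nu\tau_j,\qquad F(v^j+\tau_js(\tau))\le F(v^j).\tag{6}$$

*Proof* We first construct a common descent direction for $m$ points. Let $Y=(y^1,\dots,y^m)\in B(0,\varepsilon)^m$. Each $\partial f(y^j)$ is convex, so the compact set $\operatorname{co}\bigcup_j\partial f(y^j)$ lies in $\partial_\varepsilon^mf(0)$. Its shortest element $\hat g$ therefore has $|\hat g|>\nu$. The unit vector $d_Y:=-\hat g/|\hat g|$ satisfies $\langle g,d_Y\rangle<-\nu$ for all $g\in\bigcup_j\partial f(y^j)$.

Since $\partial f$ is bounded and has a closed graph, the same vector $d_Y$ works for all tuples near $Y$. A smooth partition of unity now gives a compactly supported $C^\infty$ map $d:(\mathbb R^n)^m\to B(0,1)$ with
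$$\langle g,d(y^1,\dots,y^m)\rangle\le-\nu\quad\text{if }y^1,\dots,y^m\in B(0,\varepsilon)\text{ and }g\in\textstyle\bigcup_j\partial f(y^j).\tag{7}$$

For $\tau\in[0,\ell]^m$, solve
$$\dot u(t)=d\big(v^1+\tau_1u(t),\dots,v^m+\tau_mu(t)\big),\qquad u(0)=0,$$
and put $\bar s(\tau):=u(1)$. The map $\bar s$ is smooth and takes values in $B(0,1)$. For $t\in[0,1]$, (3) gives $|v^j+\tau_ju(t)|\le22\gamma/\nu=\varepsilon$, so (7) applies along the solution. The function $t\mapsto f(v^j+\tau_ju(t))$ is Lipschitz. Wherever it is differentiable, its derivative is at most the maximum of $\langle g,\tau_j\dot u(t)\rangle$ over $g\in\partial f(v^j+\tau_ju(t))$. Integration yields
$$f(v^j+\tau_j\bar s(\tau))\le f(v^j)-\nu\tau_j.\tag{8}$$

We now push $\bar s$ into $\Sigma$ by radial projections, as in [6]. Its image is compact and has Hausdorff dimension at most $m$. Suppose that a continuous map with such an image takes values in the union of the $k$-faces of our cubes, where $k>m$. In each $k$-face choose a relative interior point outside the image, and project radially from it onto the boundary of that face. These projections fix all faces of lower dimension, so together they define a continuous map on the image. Each is Lipschitz on the part of the image in its face. Hence the new image is again compact and has Hausdorff dimension at most $m$.

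Doing this for $k=n,\dots,m+1$ gives a continuous map $s$ into $\Sigma$. No point leaves a cube that contains it, so $|s(\tau)-\bar s(\tau)|\le\nu/4$. The first inequality in (6) now follows from (8). The second follows from the first, because the term $\frac\nu2|\cdot|$ grows by at most $\frac\nu2\tau_j|s(\tau)|\le\frac58\nu\tau_j$. □

The next lemma is the isoperimetric inequality.

**Lemma 3.2** *Every finite set $U\subset V$ satisfies $w(U)\le\Lambda c(U)+\eta$.*

*Proof* By (4), it suffices to show that $U^-:=U\cap V^-$ has $w(U^-)\le\Lambda c(U)$.

We extend the indicator $1_U$ of $U$ to $\mathbb R^n$ by
$$D(z):=\int_0^11_U\big(\rho\lfloor z/\rho+\xi\mathbf 1\rfloor\big)\,d\xi,$$
where the floor is taken in each coordinate. Then $D=1_U$ on the lattice. For two points $z$ and $z'$, the $i$th coordinates are rounded differently on a set of $\xi$ of measure at most $|z_i-z_i'|/\rho$. Hence
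$$|D(z)-D(z')|\le\sqrt n\,|z-z'|/\rho.\tag{9}$$

Let $\Pi(z)$ be the lattice path with $n$ edges that starts at $\rho\lfloor z/\rho\rfloor$ and adds the vectors $\rho e^i$ in order of decreasing fractional part of $z_i/\rho$, with ties broken by index. Its vertices are within distance $\rho\sqrt n=\theta$ of $z$, and they include all points at which the integrand is evaluated. Thus, if $0<D(z)<1$, some edge of $\Pi(z)$ has exactly one end in $U$. Moreover, $\Pi(v+z)=v+\Pi(z)$ for lattice points $v$.

Divide each cube in (5) into $K^m$ equal subcubes, and let $\mathcal N$ be the set of their centers. Then
$$|\mathcal N|\le(64/\nu)^nK^m,\tag{10}$$
and each point of $\Sigma$ is within distance $1/(8K)$ of $\mathcal N$. Put $t_i:=i\ell/K$ for $i=1,\dots,K$. For $\sigma\in\mathcal N$, let $U_\sigma$ be the set of $v\in U^-$ such that, for some $i$,
$$0<D(v+t_i\sigma)<1\quad\text{and}\quad F(v+t_i\sigma)\le F(v)+\theta/2.\tag{11}$$

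We claim that *any $m$ points $v^1,\dots,v^m\in U^-$ lie in a common set $U_\sigma$.* Take $s$ from Lemma 3.1, and consider the continuous functions
$$\Phi_j(\tau):=D(v^j+\tau_js(\tau))-\tfrac12,\qquad\tau\in[0,\ell]^m.$$
If $\tau_j=0$, then $\Phi_j(\tau)=\frac12$. If $\tau_j=\ell$, then $f(v^j+\tau_js(\tau))\le-\frac52\gamma$ by (3) and (6). Since $\theta\le\gamma$, no lattice point within distance $\theta$ of this point belongs to $V$, and so $\Phi_j(\tau)=-\frac12$.

The Poincaré–Miranda theorem [11] says that a continuous map from an $m$-dimensional cube to $\mathbb R^m$ has a zero if, for each $j$, its $j$th component has opposite signs on the $j$th pair of opposite facets. Hence there is $\tau$ with
$$D(v^j+\tau_js(\tau))=\tfrac12\qquad\text{for all }j.$$
Choose $\sigma\in\mathcal N$ within distance $1/(8K)$ of $s(\tau)$. For each $j$, choose $i=i(j)$ with $|t_i-\tau_j|\le\ell/K$. Since $\ell/K\le\rho/(5\sqrt n)$ by (1) and (2),
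$$|\tau_js(\tau)-t_i\sigma|\le\frac\ell{8K}+\frac{5\ell}{4K}\le\frac{11\rho}{40\sqrt n}\le\frac\theta3.$$
By (9), this rounding changes $D$ by less than $1/2$. It changes $F$ by at most $\theta/2$. In view of (6), each $v^j$ satisfies (11), which proves the claim.

Summing the products $w(v^1)\cdots w(v^m)$ over all $m$-tuples in $U^-$, we deduce that
$$w(U^-)^m\le\sum_{\sigma\in\mathcal N}w(U_\sigma)^m.$$
By (10), some $\sigma\in\mathcal N$ satisfies
$$w(U^-)\le(64/\nu)^{n/m}K\,w(U_\sigma).\tag{12}$$

Fix this $\sigma$. For $v\in U_\sigma$, choose $i$ as in (11). Then choose $l\le n$ so that the $l$th edge of $v+\Pi(t_i\sigma)$ has exactly one end in $U$. At both ends of this edge we have $F\le F(v)+\frac12\theta+\frac32\theta$, so its conductance is at least $e^{-2}w(v)$. For a fixed pair $(i,l)$, different points $v$ give different translates of a single edge. There are $nK$ pairs, so
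$$w(U_\sigma)\le e^2nK\,c(U).$$
Combining this with (12) and $e^2<8$ completes the proof. □

**Lemma 3.3** *The probability that the algorithm makes $T$ consecutive null steps at the given center is at most $\alpha/J$.*

*Proof* Let $y^0=0,y^1,\dots$ be the walk of Steps 1 and 2 with the center held fixed, and let $P$ be its transition operator. On an edge, $P(y,y')=c(y,y')/(4nw(y))$. Thus $P$ is a self-adjoint contraction for the inner product $(h,h'):=\sum_yw(y)h(y)h'(y)$. Since $P(y,y)\ge1/2$, its spectrum lies in $[0,1]$. For finitely supported $h$ we therefore have
$$\|Ph\|^2\le(h,Ph)=\|h\|^2-\mathcal E(h),\qquad\mathcal E(h):=\frac1{4n}\sum_{\{y,y'\}}c(y,y')\big(h(y)-h(y')\big)^2,\tag{13}$$
where the sum is over edges.

Suppose also that $0\le h\le1$ and that $h$ vanishes outside $V$. Apply Lemma 3.2 to the sets $\{h^2>t\}$, and integrate over $t\in(0,1)$. This gives
$$\|h\|^2\le\eta+\Lambda\sum_{\{y,y'\}}c(y,y')\,|h(y)^2-h(y')^2|.$$
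Each point lies on $2n$ edges, so $\sum_{\{y,y'\}}c(y,y')(h(y)+h(y'))^2\le4n\|h\|^2$. By the Cauchy–Schwarz inequality,
$$\|h\|^2\le\eta+4n\Lambda\,\mathcal E(h)^{1/2}\|h\|\le\eta+\tfrac12\|h\|^2+8n^2\Lambda^2\mathcal E(h).$$
Hence
$$\mathcal E(h)\ge\frac{\|h\|^2-2\eta}{16n^2\Lambda^2}.\tag{14}$$

Let $h_k(y):=\Pr\{y^k=y\text{ and }y^0,\dots,y^k\in V\}/w(y)$. Since $w(0)=1$, we have $h_0=1_{\{0\}}$. By self-adjointness, $h_{k+1}=1_V\,Ph_k$. So each $h_k$ is finitely supported in $V$ and takes values in $[0,1]$. Now (13) and (14) yield
$$\|h_{k+1}\|^2-2\eta\le\Big(1-\frac1{16n^2\Lambda^2}\Big)\big(\|h_k\|^2-2\eta\big).$$
As $\|h_0\|=1$, the choice of $T$ gives $\|h_T\|^2\le2\eta+e^{-2A}\le3\eta$. By (4) and the choice of $A$, the probability in question is
$$\sum_{y\in V}w(y)h_T(y)\le w(V)^{1/2}\|h_T\|\le\sqrt3\,e^{-A/2}Z\le\alpha/J.\qquad\square$$

*Proof of Theorem 3.1* A serious step lowers the value at the center by at least $\gamma$. Hence there are at most $J$ centers, and each uses at most $T$ evaluations. The estimate for $1+JT$ follows from (2).

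For each $i\le J$, condition on the history up to the choice of the $i$th center. By Lemma 3.3, the probability that this center is not $(m,\varepsilon,\nu)$-stationary and is returned is at most $\alpha/J$. Summing over $i$ gives the result. □

**Remark 3.1** (a) The exponent $n/m$ arises in (12), where $m$ points share the cost of specifying one vector in $\mathbb R^n$. With a common speed, the points might reach the boundary of $U$ at different times, and hence by unrelated translations. Individual speeds synchronize them at the cost of only one scalar per point.

(b) If $m\ge\beta n$ for a fixed $\beta>0$, the bound is polynomial. Randomization is needed for this, since the exponential lower bounds of [4, 9] for deterministic methods hold even for Goldstein's weaker condition.

## 4 A lower bound

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. For example, it may return $f(x)$, the whole set $\partial f(x)$ and all derivatives that exist at $x$. A *method with $N$ calls* chooses trial points $x^1,\dots,x^N$ and then an output $x^{N+1}$. Each of these points is determined by a random seed and the previous answers. As usual, the oracle and the method are assumed measurable.

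**Theorem 4.1** *Let $0<\varepsilon<\Delta/2$ and $0<\nu\le1/(2500\sqrt m)$. Suppose that a method with $N$ calls to a local oracle returns an $(m,\varepsilon,\nu)$-stationary point with probability at least $1/2$ for every locally piecewise linear $f$ satisfying Assumption 2.1(1). Then*
$$N\ge\tfrac16\,e^{n/(75m)}-3.$$

The bound is trivial if $n<25m$. So assume $n\ge25m$ and put $p:=\lfloor n/(25m)\rfloor$; then $p\ge n/(50m)$. By the rescaling $f\mapsto\Delta f(\cdot/\Delta)$, we may take $\Delta=1$.

Let $S(y)$ be the sum of the $p$ largest coordinates of $y\in\mathbb R^n$, and put
$$\varphi_0(y):=S(y)-\frac pn\langle\mathbf 1,y\rangle\ \ge0.$$
Call $H\subset\{1,\dots,n\}$ *balanced* if $2n/5\le|H|\le3n/5$, and write $I$ for its complement. Let $y^H_{(k)}$ and $y^I_{(k)}$ denote the $k$th largest coordinates of $y$ with indices in $H$ and in $I$, respectively. For balanced $H$ and $r>0$, define
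$$q(y):=\sum_{k=4p+1}^{5p}y^I_{(k)}-\sum_{k=p+1}^{2p}y^H_{(k)}+rp,\qquad\varphi_H:=\varphi_0-4\max\{q,0\}.\tag{15}$$

**Lemma 4.1** (i) *Every $g\in\partial\varphi_H(y)$ satisfies $|g|\le(2+4\sqrt2)\sqrt p$ and $\sum_i|g_i|\le10p$.*

(ii) *For any $y^1,\dots,y^m\in\mathbb R^n$ there is $u\in[-4,4]^n$ such that $\langle u,g\rangle\ge p/5$ for all $g\in\bigcup_j\partial\varphi_H(y^j)$.*

(iii) *Suppose that any two coordinates of $y$ differ by more than $r$, and that at least $2p$ of the $6p$ largest have indices in $H$. Then $\varphi_H=\varphi_0$ near $y$.*

*Proof* Each affine piece of $S$, and of the two sums in (15), is a sum of $p$ distinct coordinates. By Clarke's calculus rules [2, §2.3], every $g\in\partial\varphi_H(y)$ has the form
$$g=a-\frac pn\mathbf 1+4\lambda(b-b'),\qquad a\in\partial S(y),\quad\lambda\in[0,1],\tag{16}$$
with $\lambda=1$ if $q(y)>0$. Here $a,b,b'\in[0,1]^n$ each have coordinate sum $p$, the vector $b$ is supported in $H$, and $b'$ is supported in $I$. This gives (i).

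For (ii), first suppose that $q(y)\le0$. Since $r>0$, (15) gives $y^H_{(p+1)}>y^I_{(5p)}$. Thus the $p$th largest coordinate of $y$ exceeds $y^I_{(5p)}$. Let $E(y)$ be the set of indices $i\in I$ for which $y_i$ is at least that $p$th largest coordinate. Then $|E(y)|<5p$, and every $a\in\partial S(y)$ is supported in $H\cup E(y)$.

Let $E$ be the union of the sets $E(y^j)$ over those $j$ with $q(y^j)\le0$. Then $|E|\le5mp\le n/5$, so $|I\setminus E|\ge n/5$. Let $u$ equal $1$ on $H$, $0$ on $E$ and $-4$ on $I\setminus E$. In the notation of (16),
$$\langle u,\mathbf 1\rangle\le\tfrac35n-\tfrac45n=-\tfrac15n,\qquad\langle u,b-b'\rangle\ge p.$$
If $q(y^j)\le0$, then $\langle u,a\rangle\ge0$. If $q(y^j)>0$, then $\langle u,a\rangle\ge-4p$ and $\lambda=1$. In both cases (16) gives $\langle u,g\rangle\ge p/5$.

In (iii), $y^H_{(2p)}$ is among the $6p$ largest coordinates and $y^I_{(4p+1)}$ is not. Hence $y^H_{(2p)}>y^I_{(4p+1)}+r$, and so $q(y)<0$. □

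To use part (iii), we must prevent the method from producing nearly equal coordinates. A small random change of variables does this. Put $\kappa:=1/400$.

**Lemma 4.2** *For every $N$ there are $r>0$ and a random map $\Psi(x)=(\psi_1(x_1),\dots,\psi_n(x_n))$ with the following properties.*

(i) *Each $\psi_i$ is continuous and locally piecewise linear with slopes in $[1-\kappa,1+\kappa]$, and $|\Psi(0)|\le1$.*

(ii) *Let $x^1,\dots,x^{N+1}$ be chosen successively, using an independent seed and any local information about $\Psi$ at the previous points. With probability at least $3/4$, for every $k$, any two coordinates of $\Psi(x^k)$ differ by more than $r$.*

*Proof* Put $M:=n(N+1)$ and $r_0:=1$. For $l=1,\dots,M$ define
$$\delta_l:=\frac{r_{l-1}}8,\qquad a_l:=\frac{\kappa\delta_l}{2M},\qquad r_l:=\frac{a_l}{8M^2},$$
and set $r:=r_M$. For each pair $(i,l)$, assign to the nodes of $\delta_l\mathbb Z$ values uniformly distributed on $[-a_l,a_l]$, all independently. Let $\chi_{il}$ be their piecewise linear interpolant, and put
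$$\psi_i(t):=t+\sum_{l=1}^M\chi_{il}(t).$$
Each $\chi_{il}$ has slopes of absolute value at most $\kappa/M$, and $\sum_la_l\le2a_1\le1/n$. This proves (i).

For (ii), regard the process as $M$ successive scalar inspections, the $l$th being of $\psi_{i_l}$ at a point $t_l$. Let this inspection reveal, for every level $l'$, the values of $\chi_{i_ll'}$ at all its nodes within distance $\delta_{l'}$ of $t_l$. These values determine $\psi_{i_l}$ near $t_l$. Conditionally on the history, the unrevealed node values remain independent and uniform.

Write $z_l:=\psi_{i_l}(t_l)$. Let $\mathcal G_l$ be the event that $|z_j-z_{j'}|>r_l$ whenever $j,j'\le l$ and $i_j\ne i_{j'}$. Assume $\mathcal G_{l-1}$, and condition on the history before inspection $l$.

Suppose first that some $j<l$ has $i_j=i_l$ and $|t_j-t_l|\le2\delta_l$. Then $|z_l-z_j|\le4\delta_l=r_{l-1}/2$. So $|z_l-z_{j'}|>r_{l-1}/2>r_l$ for all $j'<l$ with $i_{j'}\ne i_l$, and $\mathcal G_l$ holds.

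Otherwise, a node of $\chi_{i_ll}$ nearest to $t_l$ has not been revealed. Its value enters $z_l$ with coefficient at least $1/2$, so $z_l$ has conditional density at most $1/a_l$. The probability that $z_l$ is within $r_l$ of an earlier value is at most $2Mr_l/a_l=1/(4M)$.

Summing over $l$ shows that $\mathcal G_M$ has probability at least $3/4$. □

*Proof of Theorem 4.1* Take $r$ and $\Psi$ from Lemma 4.2. Independently, draw $H$ uniformly from all subsets of $\{1,\dots,n\}$. Define
$$f_0:=\frac{\varphi_0\circ\Psi}{8\sqrt p},\qquad f_H:=\frac{\varphi_H\circ\Psi}{8\sqrt p},\qquad f:=\max\{f_H,-\tfrac12\},$$
with $f:=f_0$ if $H$ is not balanced. Since $(1+\kappa)(2+4\sqrt2)<8$, these functions are 1-Lipschitz. They are locally piecewise linear, and $f(0)\le f_0(0)\le1/4$. So $f$ satisfies Assumption 2.1(1) with $\Delta=1$.

We first show that, for balanced $H$, no point $x$ with $f(x)\ge0$ is $(m,\varepsilon,\nu)$-stationary. Since $\varepsilon<1/2$, we have $f=f_H$ near $B(x,\varepsilon)$. Given $m$ points of this ball, take $u$ from Lemma 4.1(ii) for their images under $\Psi$.

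By the chain rule [2, Thm. 2.3.9], a subgradient of $\varphi_H\circ\Psi$ at one of these points is a convex combination of vectors $Rg$. Here $g$ is a subgradient of $\varphi_H$ at the image point, and $R$ is diagonal with entries in $[1-\kappa,1+\kappa]$. Lemma 4.1 gives
$$\langle u,Rg\rangle\ge p/5-4\kappa\cdot10p=p/10.$$
As $|u|\le4\sqrt n$, every vector in $\partial_\varepsilon^mf(x)$ has norm at least
$$\frac{p/10}{4\sqrt n\cdot8\sqrt p}=\frac1{320}\sqrt{\frac pn}\ge\frac1{320\sqrt{50m}}>\nu.$$

Now run the method on $f_0$, and let $x^1,\dots,x^{N+1}$ be its points. These points and $\Psi$ are jointly independent of $H$. Consider three requirements.

1. For every $k$, any two coordinates of $\Psi(x^k)$ differ by more than $r$. By Lemma 4.2, this fails with probability at most $1/4$.
2. For every $k$, at least $2p$ of the $6p$ largest coordinates of $\Psi(x^k)$ have indices in $H$, with ties broken by index. By Hoeffding's inequality, this fails with probability at most $(N+1)e^{-p/3}$.
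3. The set $H$ is balanced. By the same inequality, this fails with probability at most $2e^{-n/50}\le2e^{-p/3}$.

If all three hold, Lemma 4.1(iii) and $f_0\ge0$ show that $f=f_0$ near every $x^k$. By locality and induction on $k$, the run on $f$ with the same seed produces the same points. Its output has $f(x^{N+1})\ge0$, and so is not $(m,\varepsilon,\nu)$-stationary.

The success probability, averaged over $\Psi$ and $H$, is therefore at most $1/4+(N+3)e^{-p/3}$. By hypothesis it is at least $1/2$. Since $p>n/(25m)-1$, we obtain
$$N+3\ge\tfrac14e^{p/3}\ge\tfrac16e^{n/(75m)}.\qquad\square$$

**Remark 4.1** (a) For $m=1$, Theorem 4.1 recovers an exponential bound of the kind proved in [10]. The function used there looks like a norm outside its hidden channel. It has opposite gradients at nearby points, so it gives no bound for $m=2$. In (15), the channel is attached to a whole family of kinks at which many coordinates tie, rather than to a single minimizer.

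(b) For $n\ge25m$ and $\nu\le1/(60\sqrt m)$, no bound on the number of calls allows a method to *exhibit* the $m$ subgradients with probability $1/2$. Indeed, count the exhibited points among the trial points, and use $f_0$. With probability at least $3/4$, all subgradients at trial points have the form $R(a-\frac pn\mathbf 1)/(8\sqrt p)$, where $a$ is the indicator of a set of $p$ indices. A convex combination of $m$ of them has at least $24n/25$ coordinates not exceeding $-(1-\kappa)\sqrt p/(8n)$. Its norm thus exceeds $1/(60\sqrt m)$.

(c) The map $\Psi$ has extremely fine pieces. Theorem 4.1 concerns the Lipschitz class, and makes no claim about objectives with short descriptions.

## 5 Consequences

Normalize $\Delta=1$, and let the oracle return $f(x)$, $\partial f(x)$ and, when it exists, $\nabla f(x)$. Let $N^*=N^*(n,m,\varepsilon,\nu)$ be the least number of calls with which some method finds an $(m,\varepsilon,\nu)$-stationary point with probability at least $1/2$ for every $f$ satisfying Assumption 2.1(1). Part (i) below follows from known results and is included for comparison.

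**Corollary 5.1** *There is an absolute constant $C$ such that the following hold for $1\le m\le n$, $0<\varepsilon<1/2$ and $0<\nu\le1$.*

(i) *If $\nu\sqrt m\ge2$, then $N^*\le C\varepsilon^{-1}\nu^{-3}\ln(1/(\varepsilon\nu))$.*

(ii) *If $\nu\sqrt m\le1/2500$, then*
$$\frac n{75m}-2\ \le\ \ln(N^*+3)\ \le\ \frac{2n}m\ln\frac{64}\nu+C\ln\frac n{\varepsilon\nu}.$$
*The upper bound holds without the restriction on $\nu\sqrt m$.*

*Proof* With probability at least $1/2$, the method of [3] uses $O(\varepsilon^{-1}\nu^{-3}\ln(1/(\varepsilon\nu)))$ values and gradients to find $x$ such that some $g\in\operatorname{co}\partial f(B(x,\varepsilon))$ has $|g|\le\nu/2$. Following [15], write $g$ as a convex combination of subgradients, and sample $m$ of them independently according to its weights. Their average has expected squared norm at most $|g|^2+1/m\le\nu^2$. This proves (i). Part (ii) follows from Theorem 4.1 and from Theorem 3.1 with $\alpha=1/2$. □

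For fixed $\varepsilon<1/2$, $\nu$ and $m$, the cost is thus bounded in $n$ if $m\ge4/\nu^2$, and exponential in $n$ if $m\le1/(2500\nu)^2$. At higher accuracy, the dimension takes the place of $1/\nu^2$. If $\varepsilon=1/4$ and $\nu=n^{-a}$ with a fixed $a\ge1/2$, the cost is polynomial in $n$ when $m$ is a fixed fraction of $n$, and superpolynomial when $m=o(n/\ln n)$. We do not know whether the factor $\ln(64/\nu)$ in the exponent is necessary.
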